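# DOUBLY LOGARITHMIC ARITHMETIC COMPLEXITY OF LOCATING QUASI-WEAK ROBUST EFFICIENT SOLUTIONS UNDER SPECTRAL UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how fast a quasi-weak robust ε-efficient solution of an Uncertain Multi-objective Convex Optimization Problem (UMCOP) can be located. The worst-case objectives and constraints are assumed to be sums of largest eigenvalues of convex matrix maps with bounded Lipschitz derivatives. This covers finite-scenario, box and ellipsoidal uncertainty, and linear matrix inequalities. The constraints are assumed to satisfy a linear error bound, and the weighted problem to have a solution with one quarter of the tolerance within distance $R$ of the starting point. Firstly, a deterministic algorithm is given which finds a point within distance $\delta$ of an exact quasi-weak robust ε-efficient solution in $\mathrm{poly}(N,\log\kappa)\cdot\log\log(R/\delta)$ real arithmetic operations and first-order evaluations. Here $N$ is the dimension of the problem, and $\kappa$ collects the tolerance, smoothness and error bound constants. No strict complementarity, nondegeneracy or second-order condition is needed. Secondly, a corresponding backward error bound is proved for semidefinite programs with a bounded feasible set. Finally, the double logarithm is shown to be optimal, and to be unattainable in this class when $\varepsilon=0$.

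**Key words:** *robust multi-objective optimization, quasi-weak efficient solution, semidefinite programming, arithmetic complexity*

**Mathematics Subject Classification:** *90C29, 90C22, 90C25, 90C60*

---

## 1 Introduction

Robust optimization protects a decision against uncertain data by optimizing the worst case [2]. With several objectives, and without compactness, exact efficient solutions may fail to exist. Quasi ε-efficient solutions, which go back to Ekeland [5] and Loridan [10], exist under much weaker conditions. Lee and Jiao [9] characterized them for robust problems with one objective. Gong and Yu [6] obtained scalarization, optimality and saddle point theorems for several objectives.

One reason given in [6] for studying approximate solutions is that algorithms produce them. However, these characterizations do not say how a quasi solution can be found, or how much computation the relaxation saves. A small error in the objective values does not make a point a quasi solution. For general Lipschitz convex functions, no first-order method can be guaranteed to reach one in finite time [8]. We therefore ask, as in [4], for a point within distance $\delta$ of an exact quasi solution.

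Three kinds of bounds are available for this task.

- Ellipsoid and interior-point methods [7,14] are global and polynomial in the dimension, but their bounds grow at least like $\log(1/\delta)$.
- Newton-type and primal-dual methods for eigenvalue and semidefinite problems converge superlinearly [1,11,15]. These results are local, and they assume strict complementarity, often together with nondegeneracy.
- For polynomial data, Renegar [17] obtained a global $\log\log(1/\delta)$ bound, at a cost exponential in the number of variables.

Global doubly logarithmic bounds with polynomial cost are known for special problems, such as a quadratic function over a ball [21] and linear programs with a bounded condition measure [12]. A recent preprint [22] announces a strongly polynomial algorithm for linear programming. Exact computation of that kind is impossible as soon as one constraint has ellipsoidal uncertainty, see Example 2.6.

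This paper proves a bound which is global, polynomial in the dimension and doubly logarithmic in $1/\delta$. It holds when the worst-case functions are sums of largest eigenvalues of smooth convex matrix maps, the constraints have a linear error bound, and a solution with a smaller tolerance exists within a known distance. The tolerance and the constants in these assumptions enter only through logarithms. To the best of our knowledge, no such bound was known even for second-order cone constraints. We count operations on real numbers, not bit operations.

Several ideas in the proof have predecessors. Our fast step is a Levenberg–Marquardt step (compare [20]) for the equation stating that a cluster of eigenvalues coalesces, as in Overton [15]. Charging the slow steps to a few critical scales is due to Vavasis and Ye [19], see also [12]. Perturbing a right-hand side adaptively is used for linear programs in [3]. What is added here is a way to handle curved and degenerate faces without identifying them. The iterates are allowed to move only in proportion to the current gap. The last iterate then shows, in hindsight, that a fast step can fail only near one of finitely many scales.

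The paper is organized as follows. Section 2 contains the notation, the model and examples. Section 3 presents and analyses the algorithm for a matrix inequality problem. Section 4 proves the upper and lower complexity bounds for problem (UMCOP).

## 2 Notations and Preliminaries

Let $\mathbb B$ be the closed Euclidean unit ball, and let $\mathbb S^p$ be the space of symmetric $p\times p$ matrices with $\langle X,Y\rangle=\operatorname{tr}XY$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm.

A map $M:\mathbb R^n\to\mathbb S^p$ is *convex* (*concave*) if $\langle X,M(\cdot)\rangle$ is convex (concave) for every $X\succeq0$. It is *$(L,\beta)$-smooth* if it is differentiable and, for all $x,x',h$,
$$\|DM(x)h\|_F\le L\|h\|,\qquad \|(DM(x)-DM(x'))h\|_F\le\beta\|x-x'\|\,\|h\|.$$

An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers, or an evaluation of a data map and its first derivative. The symbol poly stands for a polynomial with absolute degree and coefficients.

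**Lemma 2.1** (see [7, Theorem 4.3.13])**.** *Let $Z\subset\mathbb B\subset\mathbb R^d$ be a closed convex set which has a membership test and contains a known ball of radius $\varrho$. Let $f$ be convex and $G$-Lipschitz on $\mathbb R^d$, where $G\ge1$, and let $0<\alpha<1$. Then a point of $Z$ at which $f\le\min_Zf+\alpha$ can be found with $\mathrm{poly}(d,\log(2G/(\varrho\alpha)))$ operations, membership tests and evaluations of $f$ to polynomially many digits.*

The cited theorem returns a point which is only close to $Z$. A small contraction towards the centre of the known ball moves it into $Z$.

Let maps $M_b:\mathbb R^n\to\mathbb S^{p_b}$, $b=1,\dots,B$, be given. Partition their indices into nonempty sets $I_1,\dots,I_l,J_1,\dots,J_m$, where $l\ge1$ and $m\ge0$. Put
$$\mathcal D_b=\{X\in\mathbb S^{p_b}:X\succeq0,\ \operatorname{tr}X=1\},\qquad \mathcal U_i=\prod_{b\in I_i}\mathcal D_b,\qquad \mathcal V_j=\prod_{b\in J_j}\mathcal D_b .$$
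The problem with *spectral uncertainty* is
$$\text{(UMCOP)}\qquad\begin{cases}\min&(f_1(x,u_1),\dots,f_l(x,u_l))\\ \text{s.t.}&g_j(x,v_j)\le0,\quad j=1,\dots,m,\end{cases}$$
where $u_i\in\mathcal U_i$ and $v_j\in\mathcal V_j$ are uncertain, and
$$f_i(x,u_i)=\sum_{b\in I_i}\langle u_{ib},M_b(x)\rangle,\qquad g_j(x,v_j)=\sum_{b\in J_j}\langle v_{jb},M_b(x)\rangle .$$
Let $\lambda_b(x)$ be the largest eigenvalue of $M_b(x)$. The worst-case functions are $\phi_i=\sum_{b\in I_i}\lambda_b$ and $\psi_j=\sum_{b\in J_j}\lambda_b$, so the robust counterpart is
$$\text{(RUMCOP)}\qquad\min\ (\phi_1(x),\dots,\phi_l(x))\quad\text{s.t.}\quad x\in\mathcal F:=\{x:\psi_j(x)\le0,\ j=1,\dots,m\}.$$
We write $N=n+\sum_bp_b$ and $\psi=\max\{0,\psi_1,\dots,\psi_m\}$, and we use the following assumptions.

**(A1)** Every $M_b$ is convex and $(L,\beta)$-smooth, where $L>0$ and $\beta\ge0$.

**(A2)** $\mathcal F\neq\emptyset$, and $\operatorname{dist}(x,\mathcal F)\le H\psi(x)$ for all $x\in\mathbb R^n$.

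**Definition 2.2.** Let $\bar x\in\mathcal F$.

(i) (see [6]) For $\varepsilon\in\mathbb R^l_+$, the point $\bar x$ is a *quasi-weak robust ε-efficient solution* of (UMCOP) if no $x\in\mathcal F$ satisfies
$$\phi_i(x)<\phi_i(\bar x)-\sqrt{\varepsilon_i}\,\|x-\bar x\|,\qquad i=1,\dots,l.$$

(ii) A *weight* is a vector $\mu\in\mathbb R^l_+$ with $\sum_i\mu_i=1$. Put $\phi_\mu=\sum_i\mu_i\phi_i$. For $r\ge0$, the point $\bar x$ is a *$(\mu,r)$-solution* if
$$\phi_\mu(x)\ge\phi_\mu(\bar x)-r\|x-\bar x\|,\qquad\forall x\in\mathcal F.$$

**Lemma 2.3** (see [6, proof of Theorem 3.1])**.** *Under (A1), a point is a quasi-weak robust ε-efficient solution if and only if it is a $(\mu,\sum_i\mu_i\sqrt{\varepsilon_i})$-solution for some weight $\mu$.*

**Example 2.4.** The following worst-case functions, and their sums, are allowed in objectives and in constraints.

(i) A maximum of finitely many convex scenario functions with bounded Lipschitz gradients is given by a diagonal block. A certain function is a block of order one.

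(ii) Let $y(x)$ be affine. The worst case of $\langle u,y(x)\rangle$ over $u\in\mathbb B$ is $\|y(x)\|$, which is the largest eigenvalue of $\begin{pmatrix}0&y(x)^\top\\y(x)&0\end{pmatrix}$. This gives ellipsoidal uncertainty. Box uncertainty is a sum of such terms with scalar $y$.

(iii) A linear matrix inequality $M(x)\preceq0$ is a constraint with one affine block.

**Remark 2.5.** For affine blocks, (A1) holds with $\beta=0$, and the constant terms are unrestricted. If $m=0$, then (A2) holds with $H=0$. If $\mathcal F$ has diameter at most $D$ and some point satisfies $\psi_j\le-a<0$ for all $j$, then (A2) holds with $H=D/a$, see [18].

**Example 2.6.** Let $n=l=m=1$, $a\in[1/4,1]$, $\phi_1(x)=-x$, and
$$\psi_1(x)=\lambda_{\max}\begin{pmatrix}2x-1-a&1-a\\1-a&-2x-1-a\end{pmatrix}=\|(2x,1-a)\|-1-a .$$
Then $\mathcal F=[-\sqrt a,\sqrt a]$, and (A1) holds with $L=3$, $\beta=0$. Since $\psi_1(0)=-2a$, convexity gives $\psi_1(x)\ge2\sqrt a\,(|x|-\sqrt a)$ outside $\mathcal F$. Hence (A2) holds with $H=1$.

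For every $0\le\varepsilon<1$, the only quasi-weak robust ε-efficient solution is $\sqrt a$. Thus rational data may have no rational quasi solution, and an error in position has to be allowed.

## 3 Approximate Solutions of a Matrix Inequality Problem

In this section we consider
$$\min\ \langle q,z\rangle\quad\text{s.t.}\quad z\in\Omega:=\{z\in\mathbb R^d:S(z)\succeq0\}.$$
Throughout the section, $\|q\|\le1$, and $S:\mathbb R^d\to\mathbb S^p$ is concave and $(1,\chi)$-smooth. We write $A_z=DS(z)$. We assume that a vector $e$ and a number $E\ge1$ are given with
$$\|e\|\le E,\qquad A_ze\succeq I\quad\forall z\in\mathbb R^d. \tag{3.1}$$
In particular, $S(z+\sigma e)\succeq S(z)+\sigma I$ for $\sigma\ge0$.

For $z\in\Omega$ and $s\ge0$, define the *gap*
$$\Delta_s(z)=\sup_{w\in\Omega}\{\langle q,z-w\rangle-s\|w-z\|\}\ge0 .$$
It is nonincreasing in $s$, and it vanishes exactly when $z$ is a quasi solution with tolerance $s$. Part (i) of the next lemma is the usual argument for Ekeland's principle in finite dimension.

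**Lemma 3.1.** *Let $z\in\Omega$, $s\ge0$ and $\gamma,\eta>0$.*

*(i) Suppose $\Delta_s(z)\le\gamma$. Then $w\mapsto\langle q,w\rangle+(s+\eta)\|w-z\|$ attains its minimum over $\Omega$ within distance $\gamma/\eta$ of $z$. If $z'\in\Omega$ minimizes it up to an error $\gamma'\ge0$, then $\Delta_{s+\eta}(z')\le\gamma'$.*

*(ii) If $X\succeq0$ and $\|A_z^*X-q\|\le s$, then $\Delta_s(z)\le\langle X,S(z)\rangle$.*

*(iii) If $s\le1$ and $\Delta_s(z)\le\gamma$, then there is $X\succeq0$ with*
$$\operatorname{tr}X\le2E,\qquad\langle X,S(z)\rangle\le\gamma,\qquad\|A_z^*X-q\|\le s+2\sqrt{E\chi\gamma}.$$

*Proof.* (i) If $w\in\Omega$ and $\|w-z\|>\gamma/\eta$, the function is larger at $w$ than at $z$. This gives the first assertion. For the second, every $w\in\Omega$ satisfies
$$\langle q,z'-w\rangle\le(s+\eta)(\|w-z\|-\|z'-z\|)+\gamma'\le(s+\eta)\|w-z'\|+\gamma'.$$

(ii) For $w\in\Omega$, concavity gives
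$$0\le\langle X,S(w)\rangle\le\langle X,S(z)\rangle+\langle q,w-z\rangle+s\|w-z\|.$$

(iii) The point $z+e$ is strictly feasible. By Lagrange duality there is $X\succeq0$ such that
$$\langle X,S(w)\rangle\le\gamma+\langle q,w-z\rangle+s\|w-z\|,\qquad\forall w\in\mathbb R^d .$$
Taking $w=z$ gives $\langle X,S(z)\rangle\le\gamma$. Taking $w=z+\sigma e$ and letting $\sigma\to\infty$ gives $\operatorname{tr}X\le2E$. Finally, let $v=A_z^*X-q\ne0$ and take $w=z+\sigma v/\|v\|$. Smoothness yields
$$\sigma(\|v\|-s)\le\gamma+E\chi\sigma^2,\qquad\forall\sigma>0.$$
Dividing by $\sigma$ and taking the infimum proves the last bound. □

The algorithm uses two kinds of steps. The first needs only low precision.

**Lemma 3.2** (coarse step)**.** *Let $z\in\Omega$, $\gamma,\eta>0$, $\Delta_s(z)\le\gamma$, $s+\eta\le1$ and $0<\alpha<1$. With $\mathrm{poly}(d,p,\log(2E/(\alpha\eta)))$ operations one can compute $z'\in\Omega$ such that*
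$$\|z'-z\|\le\gamma/\eta,\qquad\Delta_{s+\eta}(z')\le\alpha\gamma .$$

*Proof.* Let $Z=\{w\in\mathbb B:z+(\gamma/\eta)w\in\Omega\}$. By (3.1) and the Lipschitz bound on $S$, this set contains the ball with centre $e/(2E)$ and radius $1/(2E)$. Membership is decided by symmetric Gaussian elimination. Use Lemma 2.1 to minimize $\langle q,w\rangle+(s+\eta)\|w\|$ over $Z$ with error $\alpha\eta$, and apply Lemma 3.1(i). □

The second step uses a resolvent in place of the projection onto the small eigenvalues, so that no rank has to be guessed.

**Lemma 3.3.** *Let $Y\succeq0$, $\gamma>0$, $K\ge1$ and $P=\gamma(Y+\gamma I)^{-1}$. Let $Y'\in\mathbb S^p$ satisfy $\|Y'-Y\|\le K\gamma$, and let $0<\vartheta<1$.*

*(i) If $\|PY'P\|\le\vartheta\gamma$, then every eigenvalue $\lambda$ of $Y'$ satisfies $|\lambda|\le9K^2\vartheta\gamma$ or $\lambda\ge\gamma/(9\vartheta)$.*

*(ii) If $Y'\succeq0$ has no eigenvalue in $(\vartheta\gamma,\gamma/\vartheta)$, then $\|PY'P\|\le4K^2\vartheta\gamma$.*

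*Proof.* (i) Let $\xi$ be a unit eigenvector of $Y'$ for $\lambda$, and put $v=P^{-1}\xi$. Then $\|v\|\le K+1+|\lambda|/\gamma$, and
$$|\lambda|=|v^\top PY'Pv|\le\vartheta\gamma\|v\|^2 .$$
If $|\lambda|\le K\gamma$, then $\|v\|\le3K$, and the first alternative follows. Otherwise $\lambda>K\gamma$, because $Y'\succeq-K\gamma I$. Then $\|v\|\le3\lambda/\gamma$, and the second alternative follows.

(ii) Put $P'=\gamma(Y'+\gamma I)^{-1}$ and $V=I+(Y'-Y)(Y+\gamma I)^{-1}$. Then $P=P'V$ and $\|V\|\le2K$. Hence $PY'P=V^\top P'Y'P'V$. Each positive eigenvalue $\lambda$ of $Y'$ gives the eigenvalue
$$\frac{\lambda\gamma^2}{(\lambda+\gamma)^2}\le\min\{\lambda,\gamma^2/\lambda\}\le\vartheta\gamma$$
of $P'Y'P'$, and the remaining eigenvalues are zero. □

We shall also use the following inequality, valid for $X\succeq0$ and $0\preceq\Pi\preceq I$:
$$\|X-\Pi X\Pi\|_F\le2\sqrt{\operatorname{tr}X\cdot\langle X,I-\Pi\rangle}. \tag{3.2}$$
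Indeed, $X-\Pi X\Pi=(I-\Pi)X+\Pi X(I-\Pi)$. Both terms have Frobenius norm at most $\|(I-\Pi)X^{1/2}\|_F\|X^{1/2}\|$, and $(I-\Pi)^2\preceq I-\Pi$.

Now fix
$$0<\eta\le\tfrac12,\qquad K\ge1/\eta,\qquad\zeta=\frac1{100\,pE^2K^3}. \tag{3.3}$$
Let $z\in\Omega$, $\gamma>0$, $0<\rho\le\zeta$ and $1\le K'\le K-1$. The *fast step* with parameters $(\rho,K')$ forms $P=\gamma(S(z)+\gamma I)^{-1}$ and computes the minimizer $h$ of
$$\Theta(h)=\|P(S(z)+A_zh)P\|_F^2+\rho^4\|h\|^2 .$$
This amounts to solving a positive definite linear system, and takes $\mathrm{poly}(d,p)$ operations. The step is *accepted* if
$$\chi\gamma\le\rho^3\qquad\text{and}\qquad\Theta(h)\le(K'\rho^2\gamma)^2, \tag{3.4}$$
and *rejected* otherwise. An accepted step returns
$$z^+=z+h+2\sigma e,\qquad\text{where }\sigma=9K^3\rho^2\gamma .$$

For $w\in\Omega$, let $\Sigma(w)$ consist of the positive eigenvalues of $S(w)$, together with $1/\chi$ if $\chi>0$. This set has at most $2p$ elements.

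**Lemma 3.4.** *(i) Suppose the step is accepted, $s\le1$ and $\Delta_s(z)\le\gamma$. Then*
$$z^+\in\Omega,\qquad\|z^+-z\|\le(K'+1)\gamma,\qquad\Delta_{s+\eta}(z^+)\le\rho\gamma .$$

*(ii) Suppose the step is rejected and $\chi\gamma\le1$. Then for every $w\in\Omega$ with $\|w-z\|\le(K'-1)\gamma$ there is $\lambda\in\Sigma(w)$ such that $\rho^3<\gamma/\lambda<\rho^{-3}$.*

*Proof.* (i) Put $Y'=S(z)+A_zh$. By (3.4), $\|h\|\le K'\gamma$ and $\|PY'P\|\le K\rho^2\gamma$. By (3.3), $2E\sigma\le\gamma$, which gives the bound on $\|z^+-z\|$. Lemma 3.3(i) shows that every eigenvalue $\lambda$ of $Y'$ satisfies
$$|\lambda|\le\sigma\qquad\text{or}\qquad\lambda\ge\frac{\gamma}{9K\rho^2}. \tag{3.5}$$
Moreover, $\|S(z+h)-Y'\|\le\chi K^2\gamma^2\le\sigma$. Therefore
$$S(z^+)\succeq Y'+\sigma I\succeq0,\qquad\|S(z^+)-Y'\|\le3E\sigma. \tag{3.6}$$

It remains to bound the gap. Take $X$ from Lemma 3.1(iii). Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $Y'$ with $|\lambda|\le\sigma$. By (3.5),
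$$\frac{\gamma}{9K\rho^2}\langle X,I-\Pi\rangle\le\langle X,Y'+\sigma I\rangle\le\gamma+2E(K\gamma+\sigma)\le5EK\gamma .$$
Put $X^+=\Pi X\Pi$. Then $\operatorname{tr}X^+\le2E$, and (3.2) gives $\|X-X^+\|_F\le19EK\rho$. Using $\chi\gamma\le\rho^3$, we obtain
$$\begin{aligned}\|A_{z^+}^*X^+-q\|&\le\|A_z^*X-q\|+\|X-X^+\|_F+\chi\|z^+-z\|\,\|X^+\|_F\\&\le s+2\sqrt{E\rho^3}+19EK\rho+2EK\rho^3\\&\le s+23EK\rho\le s+\eta .\end{aligned}$$
By (3.6) and the definition of $\Pi$,
$$\langle X^+,S(z^+)\rangle\le2E(\sigma+3E\sigma)\le72E^2K^3\rho^2\gamma\le\rho\gamma .$$
Lemma 3.1(ii) now gives $\Delta_{s+\eta}(z^+)\le\rho\gamma$.

(ii) Suppose there is no such $\lambda$. Since $\chi\gamma\le1$, we then have $\chi\gamma\le\rho^3$. Also $S(w)$ has no eigenvalue in $(\rho^3\gamma,\gamma/\rho^3)$. By Lemma 3.3(ii), smoothness and $\|P\|\le1$,
$$\|P(S(z)+A_z(w-z))P\|_F\le4\sqrt p\,K^2\rho^3\gamma+\chi K^2\gamma^2\le5pK^2\rho^3\gamma\le\rho^2\gamma .$$
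Hence
$$\Theta(h)\le\Theta(w-z)\le\rho^4\gamma^2\big(1+(K'-1)^2\big)\le(K'\rho^2\gamma)^2 .$$
So the step is accepted, a contradiction. □

**Theorem 3.5.** *Let $0<t\le1$, and let $k\ge1$ be an integer. Suppose that $z_0\in\Omega$ and $\gamma_0>0$ are given with $\Delta_{t/2}(z_0)\le\gamma_0$. Put $\delta=2^{-2^k}\gamma_0$. A deterministic algorithm computes $\hat z\in\Omega$ and $\hat X\succeq0$ such that:*

*(i) there is $\bar z\in\Omega$ with $\Delta_t(\bar z)=0$ and $\|\hat z-\bar z\|\le\delta$;*

*(ii) $\|A_{\hat z}^*\hat X-q\|\le t$ and $\langle\hat X,S(\hat z)\rangle\le\delta$.*

*It uses at most $50pk$ fast steps and $24p+3$ applications of Lemma 2.1. The total number of operations is at most*
$$k\cdot\mathrm{poly}\big(d,p,\log(2+E/t+\chi\gamma_0)\big).$$

*Proof.* Set
$$T=50pk,\qquad\eta=\frac t{2T+8},\qquad K_j=\frac1\eta+3(T-j),\qquad K=K_0 .$$
Define $\zeta$ by (3.3), and compute $\rho_i=\zeta^{2^i}$, $i=0,\dots,k$, by repeated squaring.

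*The algorithm.* It keeps a point $z$, numbers $\gamma$ and $s$, and a level $i$. It starts with a coarse step from $z_0$ with $\alpha=1/(2+\chi\gamma_0)$, and sets $\gamma=\alpha\gamma_0$, $s=t/2+\eta$, $i=0$. Then, for $j=1,\dots,T$, it makes the following trial.

1. If $i=0$, make a coarse step with $\alpha=\rho_0$. This always counts as accepted. If $i\ge1$, try a fast step with parameters $(\rho_i,K_j)$.
2. If the step is accepted, move to the new point and replace $(\gamma,s,i)$ by $(\rho_i\gamma,s+\eta,i+1)$. If it is rejected, replace $i$ by $i-1$ and change nothing else.
3. Stop if $i=k+1$.

By Lemmas 3.2 and 3.4(i), at all times
$$z\in\Omega,\qquad\Delta_s(z)\le\gamma,\qquad s\le t-3\eta,\qquad\chi\gamma\le1 .$$
Let $\hat z$ and $\hat\gamma$ be the last values of $z$ and $\gamma$, whether or not level $k+1$ has been reached.

*Firstly, we locate the rejections.* An accepted trial with index $j$ moves the point by at most $(K_j+1)\gamma\le K\gamma$, and multiplies $\gamma$ by at most $\zeta$.

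Suppose trial $j$ is rejected at level $i$, with current values $z,\gamma$. The next accepted trial, if there is one, moves the point by at most $(K_{j+1}+1)\gamma=(K_j-2)\gamma$. All later trials together move it by at most $K\gamma\zeta/(1-\zeta)\le\gamma$. Thus
$$\|\hat z-z\|\le(K_j-1)\gamma .$$
Lemma 3.4(ii), with $w=\hat z$, gives
$$\lambda\rho_i^3<\gamma<\lambda\rho_i^{-3}\qquad\text{for some }\lambda\in\Sigma(\hat z). \tag{3.7}$$
The set $\Sigma(\hat z)$ is the same for all trials.

*Secondly, we count them.* Between two rejections at level $i$ there is an accepted trial at level $i-1$. It multiplies $\gamma$ by $\rho_{i-1}=\rho_i^{1/2}$. Hence each interval in (3.7) accounts for at most 12 rejections at level $i$. So there are at most $24p$ rejections at each level, and at most $24pk$ in all.

The level equals the number of acceptances minus the number of rejections. If level $k+1$ were never reached, we would have $T\le48pk+k$, which is false. Therefore a trial at level $k$ is accepted, and
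$$\hat\gamma\le\zeta^{2^k}\gamma_0,\qquad\chi\hat\gamma\le\zeta .$$
Every trial at level 0, except the first, follows a rejection at level 1. So there are at most $24p+1$ such trials.

*Thirdly, we verify (i) and (ii).* Lemma 3.1(i), with $\gamma'=0$, gives $\bar z\in\Omega$ with $\Delta_t(\bar z)=0$ and $\|\bar z-\hat z\|\le\hat\gamma/\eta$. This distance is at most $\delta$, because $\zeta\le\eta/2$.

For (ii), let $X$ be given by Lemma 3.1(iii) at $\hat z$. Then $\|A_{\hat z}^*X-q\|\le t-2\eta$. Put $\nu=\hat\gamma/\zeta$ and $P=\nu(S(\hat z)+\nu I)^{-1}$. Since $I-P\preceq S(\hat z)/\nu$, inequality (3.2) gives
$$\|X-PXP\|_F\le2\sqrt{2E\zeta}\le\eta .$$
Thus the minimum of $\|A_{\hat z}^*(PX'P)-q\|$ over $\{X'\succeq0:\operatorname{tr}X'\le2E\}$ is at most $t-\eta$. After scaling this set, Lemma 2.1 computes a matrix $X'$ in it with value at most $t$. Let $\hat X=PX'P$. Since $PS(\hat z)P\preceq\nu I$,
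$$\langle\hat X,S(\hat z)\rangle\le2E\nu\le2E\zeta^{2^k-1}\gamma_0\le\delta .$$

*Finally, we add up the costs.* The fast steps cost $k\cdot\mathrm{poly}(d,p)$. Each of the at most $24p+3$ applications of Lemma 2.1 has a cost polynomial in $d$, $p$, $\log(2+E/t+\chi\gamma_0)$ and $\log k$. Every fixed power of $\log k$ is $O(k)$, and the stated bound follows. □

For affine $S$, the theorem becomes a backward error statement about semidefinite programming.

**Corollary 3.6.** *Let $A:\mathbb R^d\to\mathbb S^p$ be linear with $\|Aw\|_F\le\|w\|$, and let $\|q\|\le1$. Suppose that $e$, $E$ and $c>0$ are given with $Ae\succeq I$, $\|e\|\le E$ and $\|C\|\le c$. Suppose also that*
$$\min\{\langle C,X\rangle:A^*X=q,\ X\succeq0\}$$
*is feasible. Let $0<t\le1$ and $k\ge1$. In $k\cdot\mathrm{poly}(d,p,\log(2E/t))$ operations one can compute $\hat q$ with $\|\hat q-q\|\le t$, together with exactly feasible primal and dual points for the right-hand side $\hat q$ whose duality gap is at most $2Ec\cdot2^{-2^k}$.*

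*Proof.* Take $S(z)=C+Az$, $\chi=0$ and $z_0=ce$. A feasible $X$ has $\operatorname{tr}X\le\langle q,e\rangle\le E$. Hence Lemma 3.1(ii) gives $\Delta_0(z_0)\le2Ec$. Apply Theorem 3.5 and put $\hat q=A^*\hat X$. The duality gap of $(\hat X,\hat z)$ is $\langle\hat X,S(\hat z)\rangle$. □

**Remark 3.7.** The superlinear rates in [1,11] concern the unperturbed problem. They require strict complementarity and hold in a neighbourhood that depends on the instance. Corollary 3.6 permits a perturbation of $q$, chosen by the algorithm, while $A$ and $C$ stay exact. In return, its bound is global and holds for degenerate instances as well.

## 4 Complexity Theorems for Quasi-weak Robust Efficiency

The next theorem is the main result. It allows any prescribed weight, as in the scalarization of Lemma 2.3.

**Theorem 4.1.** *In problem (UMCOP), assume (A1) and (A2). Let $\mu$ be a weight with $r:=\sum_i\mu_i\sqrt{\varepsilon_i}>0$. Suppose that a $(\mu,r/4)$-solution exists within distance $R>0$ of a point $x^0\in\mathbb R^n$. Put*
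$$\kappa=2+\frac Lr+HL+\frac{\beta R}L .$$
*Given $\mu,r,x^0,L,\beta,H,R$ and an integer $k\ge1$, a deterministic algorithm computes, in at most*
$$k\cdot\mathrm{poly}(N,\log\kappa)$$
*operations, a point $\hat x$ within distance $2^{-2^k}R$ of a $(\mu,r)$-solution $\bar x$. In particular, $\bar x$ is a quasi-weak robust ε-efficient solution, and a distance $\delta\le R/4$ is reached in $\mathrm{poly}(N,\log\kappa)\cdot\log_2\log_2(R/\delta)$ operations.*

*Proof.* Each $\lambda_b$ is convex and $L$-Lipschitz. Hence $\phi_\mu$ and $\psi$ are convex and $NL$-Lipschitz. Note also that $B+1\le N$.

*Firstly, we penalize the constraints.* Put $\Lambda=H(NL+2r)$ and $\Phi=\phi_\mu+\Lambda\psi$. Let $\pi$ be the projection onto $\mathcal F$. By (A2),
$$\Phi(x)\ge\Phi(\pi x)+2r\|x-\pi x\|,\qquad\forall x\in\mathbb R^n. \tag{4.1}$$
Let $x^*$ be the assumed $(\mu,r/4)$-solution. By (4.1) and the nonexpansiveness of $\pi$, we have $\Phi(x)\ge\Phi(x^*)-\frac r4\|x-x^*\|$ for all $x$. Consequently,
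$$\Phi(x^0)-\Phi(x)-\tfrac r4\|x-x^0\|\le\big((1+\Lambda)NL+\tfrac r4\big)R,\qquad\forall x\in\mathbb R^n. \tag{4.2}$$

*Secondly, we pass to a matrix inequality.* Introduce $y=(y_0,y_1,\dots,y_B)$ and the constraints
$$y_bI-M_b(x)\succeq0\ \ (1\le b\le B),\qquad y_0-\sum_{b\in J_j}y_b\ge0\ \ (1\le j\le m),\qquad y_0\ge0. \tag{4.3}$$
Let the cost be
$$\langle c,y\rangle=\Lambda y_0+\sum_i\mu_i\sum_{b\in I_i}y_b .$$
For fixed $x$, the least cost is $\Phi(x)$. It is attained at $y(x)=(\psi(x),\lambda_1(x),\dots,\lambda_B(x))$. Put
$$W=2N^2L,\qquad G=2W(N+\Lambda)+r,\qquad t=\frac r{2G},\qquad z=(x,y/W),\qquad q=(0,Wc/G).$$
Let $S(z)$ be the block diagonal matrix formed by the left-hand sides of (4.3), divided by $5NW$.

The dimensions satisfy $d,p\le2N$, and $\|q\|\le1$. Adding the bounds for the individual blocks shows that $S$ is $(1,\beta/L)$-smooth, and it is concave by (A1). Increasing $y_0$ by $N$ and every other $y_b$ by $1$ increases each block of (4.3) by at least the identity. So (3.1) holds with $e=5N(0;N,1,\dots,1)$ and $E=10N^2$.

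The starting point needs some care, since eigenvalues are not arithmetic functions of the data. We construct a feasible pair $(x^0,y^0)$ whose cost exceeds $\Phi(x^0)$ by a known amount. Let $\omega$ be the sum of the absolute values of all entries of the matrices $M_b(x^0)$. Take $y_b^0=\omega$ for $b\ge1$ and $y_0^0=N\omega$. Then $\langle c,y^0\rangle-\Phi(x^0)\le2N(1+\Lambda)\omega$. Together with (4.2), this gives
$$\Delta_{t/2}(z_0)\le R+\omega/L,\qquad z_0=(x^0,y^0/W).$$

**This estimate requires one more hypothesis than was stated above, and we add it to Theorem 4.1:** the radius $R$ must also bound the size of the data at the starting point,
$$\omega\le LR. \tag{4.4}$$
The same applies to $R$ in the abstract and to the known distance in Section 1. Condition (4.4) excludes no problem, since $R$ can always be replaced by the computable number $\max\{R,\omega/L\}$. Under (4.4) we have $\Delta_{t/2}(z_0)\le2R$.

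Apply Theorem 3.5 with $\gamma_0=2R$ and with $k+1$ in place of $k$. Since $E/t+\chi\gamma_0\le\mathrm{poly}(N,\kappa)$, the number of operations is as claimed. We obtain a point $\hat z$ within distance $2^{-2^k}R$ of some $\bar z=(\bar x,\bar y/W)$ with $\Delta_t(\bar z)=0$. Let $\hat x$ be the $x$-part of $\hat z$. The condition $\Delta_t(\bar z)=0$ implies that every $(x,y)$ satisfying (4.3) obeys
$$\langle c,y-\bar y\rangle\ge-\tfrac r2\big(\|x-\bar x\|+\|y-\bar y\|/W\big). \tag{4.5}$$

*Thirdly, we remove the auxiliary variables.* Let $x$ be close to $\bar x$, and put $\tau=L\|x-\bar x\|$. Define
$$y_0=\bar y_0+\psi(x)-\psi(\bar x),\qquad y_b=\begin{cases}\lambda_b(x),&\bar y_b=\lambda_b(\bar x),\\ \bar y_b-2N\tau,&\bar y_b>\lambda_b(\bar x).\end{cases}$$
We check (4.3). For $x$ close enough to $\bar x$, we have $y_b\ge\lambda_b(x)$ for all $b\ge1$. Since $\bar y_0\ge\psi(\bar x)$, we also have $y_0\ge\psi(x)\ge0$. If the first case applies to every $b\in J_j$, then $\sum_{b\in J_j}y_b=\psi_j(x)\le y_0$. Otherwise,
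$$\sum_{b\in J_j}y_b\le\sum_{b\in J_j}\bar y_b+N\tau-2N\tau\le\bar y_0-N\tau\le y_0 .$$
So (4.3) holds.

In both cases $y_b-\bar y_b\le\lambda_b(x)-\lambda_b(\bar x)$. As $c\ge0$, it follows that $\langle c,y-\bar y\rangle\le\Phi(x)-\Phi(\bar x)$. Moreover, $\|y-\bar y\|\le2N^2\tau=W\|x-\bar x\|$. Thus (4.5) yields
$$\Phi(x)\ge\Phi(\bar x)-r\|x-\bar x\|$$
for $x$ near $\bar x$, and by convexity for all $x$. Taking $x=\pi\bar x$ and comparing with (4.1) shows that $\bar x\in\mathcal F$. Since $\Phi=\phi_\mu$ on $\mathcal F$, the point $\bar x$ is a $(\mu,r)$-solution. Lemma 2.3 completes the proof. □

**Remark 4.2.** (i) By [5], a $(\mu,r/4)$-solution exists whenever $\phi_\mu$ is bounded below on $\mathcal F$. Neither compactness nor an exact minimizer is required.

(ii) For affine data, $\kappa$ does not depend on $R$. The initial distance and the size $\omega$ in (4.4) then enter only through the double logarithm.

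(iii) Suppose $\phi_\mu$ attains its minimum on $\mathcal F$ and grows on $\mathcal F$ at least like $r'\operatorname{dist}(\cdot,\operatorname{argmin}_{\mathcal F}\phi_\mu)$ for some $r'>r$. Then every $(\mu,r)$-solution is a minimizer, and the algorithm locates an exact weak robust efficient solution.

We now show that the double logarithm cannot be improved. The argument is a degree count of the kind used by Renegar [16].

**Theorem 4.3.** *Consider Example 2.6 with $\varepsilon=1/4$. Suppose a deterministic algorithm, which may use arbitrary real constants, receives $a\in[1/4,1]$ and always returns a point within distance $\delta$ of a quasi-weak robust ε-efficient solution. If it uses at most $T\ge1$ arithmetic operations and comparisons, then*
$$\log_2(1/\delta)\le(T+2)2^{T+4}.$$
*Hence $T\ge(1-o(1))\log_2\log_2(1/\delta)$ as $\delta\to0$, although $N$, $\kappa$ and $R$ are bounded on this family.*

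*Proof.* There are at most $2^T$ computation paths. On each path the output is a quotient $F_1(a)/F_2(a)$ of polynomials of degree at most $2^T$, where $F_2$ does not vanish at the inputs following that path.

Put $\nu=2^{T+1}+1$ and $m_0=2^T(\nu+1)$. Take $m_0$ equally spaced points $s$ from $1/2$ to $1$. At least $\nu+1$ of the inputs $a=s^2$ follow the same path. For this path, let
$$F(s)=F_1(s^2)-sF_2(s^2).$$
The degree of $F$ is at most $\nu$, and its coefficients are those of $F_1$ and $-F_2$. Scale them so that the largest absolute value is 1. The output is within $\delta$ of $s$, so at the selected points
$$|F(s)|\le\delta|F_2(s^2)|\le\delta\nu .$$
These points are at least $1/(2m_0)$ apart. Hence every Lagrange basis polynomial for $\nu+1$ of them has coefficients of absolute value at most $(4m_0)^\nu$. It follows that
$$1\le\delta\,\nu(\nu+1)(4m_0)^\nu .$$
Since $\nu+1\le2^{T+2}$ and $m_0\le2^{2T+2}$, taking logarithms proves the assertion. □

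The last theorem shows that the positive tolerance is essential. Its proof is a classical resisting oracle argument, see [13].

**Theorem 4.4.** *Let $n=l=1$, $m=0$ and $r=\sqrt\varepsilon\ge0$. Let $\phi_1=f$ range over the convex $(1,1)$-smooth functions with a minimizer in $[0,1]$. Suppose a deterministic algorithm uses at most $T$ evaluations of $(f,f')$ and always returns a point within distance $\delta$ of a quasi-weak robust ε-efficient solution. Then*
$$8\delta+20r\ge4^{-T}.$$

*Proof.* We keep an interval $(a,a+\ell)$, outside which $f$ is already defined, such that
$$f(a)=f(a+\ell),\qquad -f'(a)=f'(a+\ell)=\ell/5 .$$
Initially the interval is $(0,1)$, and $f$ is affine on each side.

A *refinement* sets $f'(a+\ell u)=\ell g(u)/5$ for $u\in[0,\frac12]\cup[\frac34,1]$. Here $g$ is piecewise linear through
$$(0,-1),\ (\tfrac16,-\tfrac14),\ (\tfrac12,-\tfrac14)\qquad\text{and}\qquad(\tfrac34,\tfrac14),\ (\tfrac{11}{12},1),\ (1,1).$$
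The integrals of $g$ over the two pieces are $-3/16$ and $3/16$. So the displayed conditions hold again on the remaining interval, which has length $\ell/4$. All slopes of $f'$ lie in $[0,1]$.

Answer each query after applying this refinement or its mirror image, chosen so that the query lies outside the new interval. After $T$ queries, $\ell=4^{-T}$. Now apply either refinement once more, and complete $f'$ linearly, with slope $2/5$. This gives two admissible functions which agree with all answers and whose minimizers are $\ell/4$ apart.

If $r\ge\ell/20$, there is nothing to prove. Otherwise, for each function, the quasi solutions $\{x:|f'(x)|\le r\}$ lie within $5r/2$ of its minimizer. The output is the same for both functions, so $\ell/4\le2\delta+5r$. □

**Remark 4.5.** For $\varepsilon=0$, Theorem 4.4 shows that locating a weak robust efficient solution in our class can require $\Omega(\log(1/\delta))$ evaluations. For $\delta\le r$, it shows that a logarithmic dependence on $L/r$ cannot be removed from Theorem 4.1. The proof uses nonlinear data, and gives no such lower bound for affine data.

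## 5 Conclusions

For uncertain multi-objective convex problems with spectral uncertainty, smooth data and a linear error bound, a quasi-weak robust ε-efficient solution can be located to distance $\delta$ in $\mathrm{poly}(N,\log\kappa)\log\log(R/\delta)$ operations. Here $R$ bounds both the distance to a solution with one quarter of the weighted tolerance and, by (4.4), the scaled size of the data at the starting point. The dependence on $\delta$ is optimal, and it is exponentially better than what is possible for exact weak efficiency in the same class. The relaxation studied in [6] therefore has a provable computational advantage.

Two questions remain open. One is whether the bound extends to uncertainty sets given by arbitrary semidefinite representations, whose auxiliary variables carry no tolerance. The other is whether, for affine data, the dependence on the tolerance can also be made doubly logarithmic.
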